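# Adaptive Importance Sampling for Generalized Linear Posteriors and Polytopes in $\tilde O(\sqrt d)$ Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling is meant to let stochastic gradient samplers handle large datasets, but the available guarantees deteriorate polynomially with the conditioning of the target. We remove this dependence for convex generalized linear models. Given a data matrix $A\in\mathbb R^{N\times d}$ and convex $G$-Lipschitz losses, which need not be smooth, we sample the posterior to total variation error $\varepsilon$ in expected time
$$\big(\sqrt d\,\mathrm{nnz}(A)+\mathrm{poly}(d/\varepsilon)\big)\cdot\mathrm{polylog}(NdG/\varepsilon).$$
No warm start, rounding or statistical assumption is needed. The same bound holds for the uniform distribution on a polytope with $N$ facets. For large $N$, the published guarantees known to us take at least $d^2$ passes over the data. Ours takes $\tilde O(\sqrt d)$, as many as the Lee–Sidford method takes to solve one linear program. The algorithm runs stochastic gradient underdamped Langevin dynamics along a path of smoothed posteriors, and keeps every sampling probability up to date while rarely reading the corresponding row. We also estimate marginal likelihoods and volumes in $\tilde O(d/\varepsilon^2)$ passes.

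## 1 Introduction

Many posterior distributions have a density $\pi^*\propto e^{-f}$ on $\mathbb R^d$ with
$$f(x)=\tfrac12\|x\|^2+\sum_{i=1}^N\varphi_i(\langle a_i,x\rangle),\tag{1}$$
where the $a_i$ are the rows of a data matrix $A$ and each $\varphi_i$ is convex. Logistic, quantile and robust regression are of this form. Rescaling $x$ makes the Gaussian prior as flat as desired, and steep hinge losses then give the uniform distribution on a polytope. Let $n_i$ be the number of nonzero entries of $a_i$, and let $S=\sum_in_i=\mathrm{nnz}(A)$. We call $S$ units of work a *pass*.

When $N$ is large, it is natural to replace $\nabla f$ by an estimate built from a few terms, as stochastic gradient Langevin dynamics (SGLD) does [1]. The variance of this estimate is smallest when terms are drawn in proportion to their gradient norms [2], but computing those norms costs a pass. El Hanchi and Stephens [3] proposed using the last observed norms instead. They proved that, with decreasing step sizes, the resulting probabilities have sublinear dynamic regret.

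Regret bounds leave open the question that motivates them: *how few passes suffice to produce an accurate sample if the terms are chosen adaptively?* The difficult instances are ill-conditioned. Most terms are nearly linear at any given point, a few are extremely steep, and the steep ones change as the chain moves. Our contributions are the following.

- We sample from (1) in $\tilde O(\sqrt d)$ passes plus $\tilde O(\mathrm{poly}(d/\varepsilon))$ work, with only polylogarithmic dependence on conditioning (Theorem 1).
- We show that along a chain with momentum, the rounded gradient-norm probabilities can be maintained without error, with high probability, at a cost nearly independent of the step size (Lemma 6).
- We obtain the same bound for polytopes, and estimate normalizing constants and volumes in $\tilde O(d/\varepsilon^2)$ passes (Section 5).

These results concern the coefficient of $\mathrm{nnz}(A)$. The additive polynomial has a very large degree, so they improve on earlier work only when $N$ is a large power of $d/\varepsilon$. The algorithm needs random access to the rows.

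## 2 Related work

Adaptive sampling probabilities have been designed through online learning [3, 4] and through safe bounds on gradient norms [5]. Our scheme is closest to the latter. Variance-reduced finite-sum samplers [6, 7, 8] have complexity polynomial in a condition number, and the recent subpolynomial dependence on dimension [9] is for well-conditioned targets. Exact subsampling methods [10, 11] rely on tight bounds or control variates for the likelihood. Sparsification replaces (1) by a short sum for losses with regular two-sided growth [12], but logistic regression has no small coresets in general [13].

Guarantees with logarithmic dependence on conditioning come from geometric random walks. Dikin walks [14, 15, 16] take $d^2$ or more steps, each of which reads every row. The bounds for Riemannian Hamiltonian Monte Carlo [17, 18] have a number of steps polynomial in $N$. The ball walk bound for polytopes, including rounding, exceeds $Nd^3$ [19]. Optimization is much cheaper. Linear programs can be solved in time $\tilde O(\sqrt d\,(S+d^2))$ [20], and tall dense empirical risk minimization in time $\tilde O(Nd+d^{11})$ [21].

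Several of our ingredients come from this literature:

- Mangoubi and Vishnoi [22] accelerated the ball walk by postponing the inspection of distant constraints.
- Annealing the weight of a barrier appears in [16, 17]. Balancing the number of phases against their mixing times is the idea of Gaussian cooling [23].
- Moreau smoothing for constrained sampling is used in [24], and Girsanov analysis of underdamped Langevin dynamics in [25].
- The mixing estimate we use is due to Cao, Lu and Wang [26].

Our main observation is that a barrier of small total weight, spread evenly over the data, controls the *average* speed of the rows. This suffices for importance sampling, and it removes the need to estimate a covariance matrix.

## 3 Algorithm

We first explain where the factor $\sqrt d$ comes from, then state the algorithm and describe its implementation. Throughout, $G\ge1$, $\varepsilon\in(0,1/2)$, and
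$$\Lambda=\lceil C_0\log(2NdG/\varepsilon)\rceil,\qquad P=\lceil d\Lambda^{10}/\varepsilon\rceil .$$
The constant $C_0$ is large enough that $\Lambda$ exceeds every absolute constant below, and $e^{\Lambda/4}$ exceeds every fixed power of $SGP$ that occurs. The notation $\tilde O$ hides powers of $\Lambda$.

### 3.1 High level ideas

Suppose the chain has a velocity with law $\mathcal N(0,M^{-1})$. Then $\langle a_i,x\rangle$ moves at speed about $\|a_i\|_{M^{-1}}$. The $i$th gradient depends only on this number, and its size doubles at logarithmically many relevant thresholds. If the last reading was at distance $\Delta$ from the nearest threshold, the stored probability stays correct for a time proportional to $\Delta$.

Under a bounded density, the mean of $1/\Delta$ diverges only logarithmically. Row $i$ therefore needs about $\|a_i\|_{M^{-1}}/s_i$ readings per unit time, where $s_i$ is its natural length scale. Momentum matters here: a diffusive chain such as SGLD would pay $1/\Delta^2$.

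A large $M$ makes readings rare, but rapid mixing requires $M$ to be dominated by the curvature of the potential. We create curvature by smoothing the losses with barriers of total weight $W$. For equally sparse rows, this allows
$$M\approx\frac WN\sum_i\frac{a_ia_i^\top}{s_i^2}.$$
Since leverage scores sum to at most $d$, the average of $\|a_i\|_{M^{-1}}/s_i$ is then at most $\sqrt{d/W}$. Mixing costs about this many passes.

Smoothing changes the target, so we lower $W$ gradually from $d$ to nearly zero. Halving $W$ takes about $\sqrt W$ warm-started phases. The cost of each halving is thus $\sqrt W\cdot\sqrt{d/W}=\sqrt d$ passes.

### 3.2 Explicit form

**The path.** Let $B_i(t,\zeta)$ be a self-concordant barrier for the epigraph $\{\zeta\ge\varphi_i(t)\}$. Define
$$\psi_i^\mu(t)=\min_\zeta\{\zeta+\mu n_iB_i(t,\zeta)\},\qquad 
V_{\tau,\mu}(x)=\tau\Big(\tfrac12\|x\|^2+\sum_i\psi_i^\mu(\langle a_i,x\rangle)\Big).\tag{2}$$
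Put $\beta_i=\tau\mu n_i$, $W=\sum_i\beta_i$ and $\bar W=\max(W,1)$. Start from $\tau=(NG\Lambda)^{-2}$ and $\mu=d/(\tau S)$, and proceed in two stages.

1. Alternately multiply $\tau$ by $1+1/(\Lambda^2\sqrt d)$ and divide $\mu$ by the same factor, until $\tau=1$. The last factor may be smaller.
2. Repeatedly divide $\mu$ by $1+1/(\Lambda^2\sqrt{\bar W})$, until $\mu\le e^{-\Lambda}$.

We have $W\le2d$ throughout. Each pair $(\tau,\mu)$ is a *phase*. Let $\pi_1,\dots,\pi_J$ be the corresponding laws, and set $\pi_0=\mathcal N(0,(NG\Lambda)^2I)$ and $\pi_{J+1}=\pi^*$.

**The chart.** Fix a phase, with potential $V$ and law $\pi$. Given points $X_1,\dots,X_\Lambda$, let $z$ be their average, $g=\nabla V(z)$ and $t_i=\langle a_i,z\rangle$. With $r_i(t)=(\mu n_i/(\psi_i^\mu)''(t))^{1/2}$, set
$$s_i=\max\Big\{\frac{r_i(t_i)}4,\ \max_{k,l}\frac{\langle a_i,X_k-X_l\rangle}{2\Lambda}\Big\},\qquad b_i=\frac{a_i}{s_i},\qquad y_i(x)=\langle b_i,x-z\rangle .$$
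We call these quantities a *chart*. Writing $D_i(y)=\tau[\psi_i^\mu(t_i+s_iy)-\psi_i^\mu(t_i)-(\psi_i^\mu)'(t_i)s_iy]\ge0$, we have
$$V(x)=V(z)+\langle g,x-z\rangle+\tfrac\tau2\|x-z\|^2+\sum_iD_i(y_i(x)).\tag{3}$$

The following lemma, proved in Appendix A, supplies the mass matrix.

**Lemma 1.** *In time $\tilde O(S)+P^{O(1)}$, with probability at least $1-1/P$, one can compute weights $\omega_i\ge n_i/S$ with $\sum_i\omega_i\le2$, a matrix $M$, and numbers $h_i$ with the following properties. For $m_i=\beta_i+\omega_i$ and $M_0=\tau I+\sum_im_ib_ib_i^\top$,*
$$\tfrac12M_0\preceq M\preceq2M_0,\qquad \|b_i\|_{M^{-1}}\le h_i\le P,\qquad \sum_in_ih_i\le3S\sqrt{d/\bar W}.$$

**The surrogate.** Fix an even, convex $C^2$ function $\chi$ that vanishes on $[-1,1]$ and satisfies $0\le\chi'(y)\le y$ for $y\ge0$, with $\chi'(y)=y$ for $y\ge2$. With $L=P^{22}$, define
$$E_i(y)=\min_{y'}\Big\{D_i(y')+\tfrac L2(y-y')^2\Big\},\qquad u_i(y)=E_i(y)+m_i\,\chi(y/\Lambda^3).$$
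Let $U$ be the right side of (3) with $u_i$ in place of $D_i$, and let $\tilde\pi\propto e^{-U}$. Each $u_i$ is convex and $C^2$, with $u_i(0)=u_i'(0)=0$.

**The dynamics.** We simulate, up to time $T=\Lambda^8$ and from a fresh velocity $v_0\sim\mathcal N(0,M^{-1})$, the diffusion
$$dx_t=v_t\,dt,\qquad dv_t=-M^{-1}\nabla U(x_t)\,dt-v_t\,dt+\sqrt2\,M^{-1/2}d\mathsf B_t ,\tag{4}$$
where $\mathsf B$ is a standard Brownian motion. The step size is $\eta=1/\lceil P^{23}S^{3/4}\rceil$.

Let $e_i=\max_\pm|u_i'(\pm1)|$, and let $q_i(y)$ be the result of rounding
$$\min\big\{1,\ S^{-1}+P^{12}h_i\max(e_i,|u_i'(y)|)\big\}\tag{5}$$
up to a power of two. At each step, row $i$ joins the batch $\mathcal I$ independently with probability $q_i(y_i)$. We form the unbiased estimate
$$\hat g=g+\tau(x-z)+\sum_{i\in\mathcal I}\frac{u_i'(y_i)}{q_i(y_i)}\,b_i ,\tag{6}$$
and solve (4) exactly for time $\eta$ with $\nabla U$ frozen at $\hat g$.

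**The full algorithm.** Keep two groups of $\Lambda$ points, initially independent with law $\pi_0$. In each phase, build a chart from the first group and use it to run every point of the second group for time $T$. Then exchange the roles of the groups and do the same. After phase $J$, output one point.

### 3.3 Implementation details

Evaluating (5) at every step would cost a pass per step. However, $q_i$ is a step function with at most $2\Lambda$ jumps, all in $\{|y|\ge1\}$, and we compute these jumps once per chart. We read every row at step $0$. Whenever row $i$ is read, we store $q_i(y_i)$, find the distance $\Delta$ from $y_i$ to the nearest jump, and schedule the next reading
$$\max\{1,\lfloor\Delta/(\Lambda h_i\eta)\rfloor\}\quad\text{steps later.}\tag{7}$$
Batches are drawn using the stored probabilities. Keeping the rows in one array per probability value lets us draw a batch in time $\tilde O(1+|\mathcal I|)$.

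Finally, the algorithm stops and outputs $0$ if its work exceeds a cap specified in Appendix B.8.

## 4 Theory

We work in real arithmetic under two assumptions. All proofs for this section are in Appendix B.

**Assumption 1** (Convex losses). *Each $\varphi_i:\mathbb R\to\mathbb R$ is convex, $G$-Lipschitz and not affine, and $0<\|a_i\|\le1$.*

**Assumption 2** (Barriers). *Each $B_i$ is a $\nu$-self-concordant barrier for the epigraph of $\varphi_i$, with $\nu=O(1)$. Evaluating $\varphi_i$, $B_i$ and the derivatives of $B_i$, and solving a monotone scalar equation built from them, takes time $\tilde O(1)$.*

Affine losses can be absorbed by translating $x$. Access through barriers is the usual model for high-accuracy empirical risk minimization [21]. It restricts only computation, since a barrier with $\nu=2$ always exists [27]. Standard conic representations give computable barriers for the logistic, hinge, quantile and Huber losses [28].

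We begin with the properties of the smoothing.

**Lemma 2.** *The function $\psi=\psi_i^\mu$ satisfies:*

*(a) $\psi$ is $C^3$, $\psi''>0$, and $r_i$ is $1$-Lipschitz.*

*(b) $\psi$ is concave in $\mu$, with $(\partial_t\partial_\mu\psi)^2\le\nu n_i\psi''/\mu$ and $-\partial_\mu^2\psi\le\nu n_i/\mu$.*

*(c) $|\psi'|\le G$ and $|\psi(t)-\psi(0)-\varphi_i(t)+\varphi_i(0)|\le2\sqrt{G\nu\mu n_i|t|}$.*

For probability densities, write $p\lhd p'$ if $p(\{p>2p'\})\le e^{-\Lambda}$. This implies $p(F)\le2p'(F)+e^{-\Lambda}$ for every event $F$.

**Proposition 1.** *For $0\le j\le J$ we have $\pi_j\lhd\pi_{j+1}$ and $\pi_{j+1}\lhd\pi_j$. Moreover $\mathrm{TV}(\pi_J,\pi^*)=O(e^{-\Lambda/4})$, and both $J$ and $\sum_{\text{phases}}\sqrt{d/\bar W}$ are $O(\Lambda^3\sqrt d)$.*

Now fix a phase. Let $H=4(d+\Lambda)$ and $K=\{V\le\min V+H\}$. Although $\Lambda$ samples cannot determine a covariance matrix, they do determine a useful scale for every row.

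**Lemma 3.** *Let $X_1,\dots,X_\Lambda$ be independent with law $p\lhd\pi$. With probability at least $1-1/P$:*

*(a) $V(z)\le\min V+H-2$, and $|\langle g,x-z\rangle|\le P^5$ for all $x\in K$.*

*(b) $\sum_i\max_\pm D_i(\pm2)\le P^2$.*

*(c) For every $i$, the standard deviation $\sigma_i$ of $y_i$ under $\pi$ satisfies $\sigma_i\le40\Lambda$ and $|\mathbb E_\pi y_i|\le(\Lambda+1)\sigma_i$.*

We call a chart *good* if these conclusions and those of Lemma 1 hold. The next four results assume a good chart. We write $\|\cdot\|_*=\|\cdot\|_{M^{-1}}$.

**Lemma 4.** *We have $\mathrm{TV}(\pi,\tilde\pi)\le P^{-2}$ and $0\prec\nabla^2U\preceq4LS\,M$. For every smooth $F$,*
$$\mathrm{Var}_{\tilde\pi}F\le O(\Lambda^6)\,\mathbb E_{\tilde\pi}\|\nabla F\|_*^2 .$$

**Lemma 5.** *We have $\sum_i(e_i+\mathbb E_{\tilde\pi}|u_i'(y_i)|)\le P^6$ and $\mathbb E_{\tilde\pi}\|\nabla U\|_*^2\le P^{19}\sqrt S$.*

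The first bound in Lemma 5 says that small batches suffice, provided the probabilities (5) are known. The next lemma says that knowing them is cheap.

**Lemma 6.** *Apply the schedule (7) along a stationary solution of (4). There is an event $\mathcal E$, determined by the positions at the grid times and of probability at least $1-e^{-\Lambda}$, on which every stored probability is correct at every step. The number $R_i$ of scheduled readings of row $i$ satisfies $\mathbb E[R_i\mathbf 1_{\mathcal E}]=O(1+\Lambda^{12}h_i)$.*

Let $\mathsf K$ be the Markov kernel taking $x_0$ to $x_T$ under (4).

**Proposition 2.**

*(a) For every measure $0\le m\le3\tilde\pi$, the measure $m\mathsf K$ is within $e^{-\Lambda}$ of $m(\mathbb R^d)\tilde\pi$ in total variation.*

*(b) From a start with law $p\lhd\pi$, the simulated chain and the diffusion can be coupled to agree at all grid times on an event of probability $1-O(P^{-2})$. The expected work of the chain on this event is at most*
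$$\tilde O\big(S\sqrt{d/\bar W}\big)+S^{3/4}P^{O(1)} .$$
*The law of its output is within $O(P^{-2})$ of $\pi$.*

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, the output of the algorithm is within total variation distance $\varepsilon$ of $\pi^*$, and its expected running time is*
$$\Big(\sqrt d\,\mathrm{nnz}(A)+(d/\varepsilon)^{O(1)}\Big)\log^{O(1)}(2NdG/\varepsilon).$$

*Proof outline.* Proposition 1 gives each phase a warm start, Lemma 3 gives it a good chart, and Proposition 2 bounds its error and cost. The leading costs sum to $\tilde O(S\sqrt d)$. The rest is handled by $S^{3/4}P^c\le S+P^{4c}$. ∎

Sampling at low temperature gives a high-accuracy optimization method.

**Corollary 1.** *For $\delta\in(0,1)$, a point with $f(x)\le\min f+\delta$ can be found with probability $3/4$ in expected time $(\sqrt d\,\mathrm{nnz}(A)+d^{O(1)})\log^{O(1)}(2NdG/\delta)$.*

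## 5 Polytopes and normalizing constants

The same path yields the marginal likelihood. Proofs for this section are in Appendix C.

**Theorem 2.** *Under Assumptions 1 and 2, $\int e^{-f}$ can be estimated within a factor $1\pm\varepsilon$, with probability $3/4$, in time $\tilde O\big(d\,\mathrm{nnz}(A)/\varepsilon^2+(d/\varepsilon)^{O(1)}\big)$.*

Because $G$ enters only through logarithms, hard constraints are a special case.

**Corollary 2.** *Let $\mathcal P=\{x:Ax\le c\}$ lie in the ball of radius $R$ about the origin and contain some ball of radius $r$, whose center need not be known. Up to factors $\log^{O(1)}(2NdR/(r\varepsilon))$:*

- *A point within total variation distance $\varepsilon$ of uniform on $\mathcal P$ can be generated in expected time $\sqrt d\,\mathrm{nnz}(A)+(d/\varepsilon)^{O(1)}$.*
- *The volume of $\mathcal P$ can be estimated within a factor $1\pm\varepsilon$, with probability $3/4$, in time $d\,\mathrm{nnz}(A)/\varepsilon^2+(d/\varepsilon)^{O(1)}$.*

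## 6 Limitations

We report no experiments. The parameters were chosen to keep the proofs short, and they give the additive polynomial a degree near $200$. That term is also polynomial in $1/\varepsilon$, although the number of passes in Theorem 1 is polylogarithmic in it.

We do not prove that $\sqrt d$ is optimal. For dense matrices, optimization takes nearly linear time [21], and whether sampling does too remains open. Our tracking argument uses the one-dimensional structure of each loss and does not cover arbitrary convex components.

## Broader Impact

This work is theoretical. It shows that ill-conditioning need not prevent subsampling from giving accurate Bayesian inference, which may guide the design of practical samplers for imbalanced or nearly separable data.

## Appendix A: Algorithm

### A.1 Proof of Lemma 1

Sparse subspace embeddings [29] give a constant-factor spectral approximation of any matrix $\sum_iw_ib_ib_i^\top$ with $w_i>0$. A Johnson–Lindenstrauss projection then estimates the norms of all the $b_i$ in the inverse metric within a constant factor. Together they take time $\tilde O(S)+P^{O(1)}$ and fail with probability at most $P^{-2}$.

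We use iterative doubling, as in [30]. Start from $w_i=1/N$ and repeat the following $\Lambda$ times. For $\ell_i=b_i^\top(\sum_jw_jb_jb_j^\top)^+b_i$, compute estimates $\hat\ell_i\in[\ell_i,2\ell_i]$, and double $w_i$ whenever $\hat\ell_i>1$.

Since $\sum_iw_i\ell_i\le d$, each round adds weight at most $2d$. Hence $\sum_iw_i\le3d\Lambda$ at the end. Since $w_i\ell_i\le1$, a weight is doubled only when it is below $2$, which happens fewer than $\Lambda$ times. So $\ell_i\le1$ in some round, and this persists because the weights only increase.

Set $\omega_i=n_i/S+w_i/(3d\Lambda)$. Then $\sum_i\omega_i\le2$ and $\|b_i\|^2_{M_0^{-1}}\le3d\Lambda$. Compute $M$ within a factor $2$ of $M_0$, and $h_i$ between $\|b_i\|_{M^{-1}}$ and $2\|b_i\|_{M^{-1}}$. We get $h_i^2\le24d\Lambda\le P^2$ and $\sum_im_ih_i^2\le8d$. Since $m_i\ge n_i\bar W/S$,
$$\sum_in_ih_i\le\Big(S\sum_in_ih_i^2\Big)^{1/2}\le3S\sqrt{d/\bar W}.\qquad∎$$

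## Appendix B: Theory

We use the following facts about a log-concave law proportional to $e^{-V}$ on $\mathbb R^d$.

**(F1)** $\Pr(V>\min V+h)\le2^de^{-h/2}$. Indeed, if $V(0)=\min V=0$, then $V(x)/2\ge V(x/2)$, so $\int e^{-V/2}\le2^d\int e^{-V}$.

**(F2)** An affine functional with standard deviation $\sigma>0$ has a log-concave density bounded by $1/\sigma$. It deviates from its mean by more than $k\sigma$ with probability at most $e^{1-k}$ [31].

**(F3)** $\mathrm{Var}\,V\le d$ [32]. If $\nabla^2V\succ0$, then $\mathrm{Var}\,F\le\mathbb E[\nabla F^\top(\nabla^2V)^{-1}\nabla F]$ (Brascamp–Lieb). Adding a function of oscillation $c$ to $V$ multiplies the Poincaré constant by at most $e^c$ (Holley–Stroock). See [33].

**(F4)** [26, Theorem 1, convex case]. Let $V$ be $C^2$ and strongly convex with bounded Hessian, and let its Poincaré constant be at most $C_P$, where $C_P\ge1$. The underdamped Langevin semigroup with unit mass and unit friction contracts mean-zero functions, in $L^2$ of its invariant law, by a factor $Ce^{-ct/C_P}$. The constants $C$ and $c$ are universal. In particular, they do not depend on the Hessian bound.

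### B.1 Proof of Lemma 2

Write $B=B_i$, $\varphi=\varphi_i$ and $c=\mu n_i$. A $\nu$-self-concordant barrier satisfies
$$|\nabla^3B[h,h,h]|\le2\nabla^2B[h,h]^{3/2},\qquad(\nabla B\cdot h)^2\le\nu\nabla^2B[h,h],\qquad\nabla B(p)\cdot(p'-p)\le\nu$$
for $p'$ in the closure of its domain [28]. Its Hessian is positive definite because the epigraph contains no line. As $\zeta\to\infty$, $B(t,\zeta)$ decreases at most logarithmically. The minimum in (2) is therefore attained at a unique $\zeta$, determined by $cB_\zeta=-1$, and this $\zeta$ is a $C^2$ function of $(t,\mu)$.

(a) Let $h=(1,\partial_t\zeta)$. Differentiating $cB_\zeta=-1$ gives $\nabla^2B[h,(0,1)]=0$. Hence
$$\psi'=cB_t,\qquad\psi''=c\nabla^2B[h,h],\qquad\psi'''=c\nabla^3B[h,h,h].$$
The first barrier inequality now reads $|r_i'|\le1$.

(b) A minimum of affine functions of $\mu$ is concave. We have $\partial_\mu\psi=n_iB$, so $\partial_t\partial_\mu\psi=n_i\nabla B\cdot h$. Also $\partial_\mu\zeta=-B_\zeta/(\mu B_{\zeta\zeta})$, so $-\partial^2_\mu\psi=n_iB_\zeta^2/(\mu B_{\zeta\zeta})$. Both bounds follow from the second barrier inequality.

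(c) The third inequality, with $p'=(t',\varphi(t'))$, gives $\varphi(t')\ge\varphi(t)+\psi'(t)(t'-t)-\nu c$. For every $k>0$, therefore,
$$\frac{\varphi(t)-\varphi(t-k)-\nu c}{k}\le\psi'(t)\le\frac{\varphi(t+k)-\varphi(t)+\nu c}{k}.$$
Letting $k\to\infty$ gives $|\psi'|\le G$. Integrating from $0$ to $t$ bounds the difference in (c) by $Gk+\nu c|t|/k$. Optimize over $k$. ∎

### B.2 Proof of Proposition 1

Let $q=2\Lambda+1$. By Markov's inequality, $\int p^q(p')^{1-q}\le e^5$ implies $p\lhd p'$.

*Consecutive phases.* They differ in one parameter $\theta\in\{\tau,\mu\}$, and $V_\theta$ is concave in that parameter. Let $\theta,\theta'$ be its two values, in either order, and put $\theta_q=\theta'+q(\theta-\theta')$. These three numbers are within a factor $2$ of each other. Concavity gives $qV_\theta-(q-1)V_{\theta'}\ge V_{\theta_q}$. With $\Phi(\theta)=\log\int e^{-V_\theta}$, it follows that
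$$\log\int\pi_\theta^q\pi_{\theta'}^{1-q}\le\Phi(\theta_q)-q\Phi(\theta)+(q-1)\Phi(\theta')\le\tfrac12q^2(\theta-\theta')^2\sup\Phi'',\tag{8}$$
where the supremum is over the interval between $\theta'$ and $\theta_q$.

We have $\Phi''=\mathrm{Var}(\partial_\theta V)-\mathbb E\,\partial_\theta^2V$. For $\theta=\tau$, (F3) gives $\tau^2\Phi''\le d$. For $\theta=\mu$, we use $\nabla^2V\succeq\tau\sum_i\psi_i''a_ia_i^\top$. Brascamp–Lieb, Cauchy–Schwarz and Lemma 2(b) give
$$\mathrm{Var}(\partial_\mu V)\le\tau\,\mathbb E\sum_i\frac{(\partial_t\partial_\mu\psi_i)^2}{\psi_i''}\le\frac{\nu\tau S}\mu .$$
The same bound holds for $-\mathbb E\,\partial_\mu^2V$, so $\mu^2\Phi''\le2\nu W$. By the choice of step sizes, (8) is $O(q^2/\Lambda^4)\le1$ in both cases.

*The first pair.* By Lemma 2(c), $\log(\pi_1/\pi_0)$ is $\tau NG$-Lipschitz. Under $\pi_0$ it is therefore sub-Gaussian with parameter $\sqrt\tau NG=1/\Lambda$, and its mean lies in $[-1/(2\Lambda^2),0]$. Both required moments are at most $e^5$.

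*The last pair.* Both $\pi_J$ and $\pi^*$ are $1$-strongly log-concave, with modes of norm at most $NG$. Each gives mass at least $1-e^{-\Lambda}$ to the ball of radius $NG+\sqrt d+\sqrt{2\Lambda}$. On this ball, Lemma 2(c) and $\mu\le e^{-\Lambda}$ show that their potentials differ by a constant, up to an error $e^{-\Lambda/4}$. Their density ratio there is $1+O(e^{-\Lambda/4})$, which proves the claims for this pair.

*Counting.* Stage 1 has $O(\Lambda^3\sqrt d)$ phases, all with $W\ge d$. Stage 2 halves $\mu$ a total of $O(\Lambda)$ times, and each halving takes $O(\Lambda^2\sqrt{\bar W})$ phases. ∎

### B.3 Proof of Lemma 3

(a) Let $x^\circ$ be the centroid of $K$, let $\delta=P^{-3}$, and put $K'=x^\circ+(1-\delta)(K-x^\circ)$. Convexity gives $V(x^\circ+(1-\delta)(x-x^\circ))\le V(x)+\delta H$. By a change of variables and (F1),
$$\pi(K')\ge(1-\delta)^de^{-\delta H}\pi(K)\ge1-3P^{-2}.$$
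So, except with probability $7\Lambda P^{-2}$, every $X_k$ lies in the convex set $K'\cap\{V\le\min V+H-2\}$. Then $z$ lies there too.

Since $z+\delta(K-x^\circ)\subseteq K$, convexity gives $\langle g,x-x^\circ\rangle\le H/\delta$ on $K$. The classical inclusion $x^\circ-K\subseteq d(K-x^\circ)$ gives $\langle g,x-x^\circ\rangle\ge-dH/\delta$ on $K$. The oscillation of $\langle g,\cdot\rangle$ on $K$ is thus at most $(d+1)H/\delta\le P^5$.

(b) We have
$$D_i''(y)=\beta_is_i^2/r_i(t_i+s_iy)^2 .\tag{9}$$
If $s_i=r_i(t_i)/4$, Lemma 2(a) gives $D_i''\le\beta_i/4$ on $[-2,2]$, so $D_i(\pm2)\le\beta_i$. Otherwise the $\Lambda$ numbers $y_i(X_k)$ have mean $0$ and range $2\Lambda$. Their convex hull then contains $[-2,2]$, so $D_i(\pm2)\le\sum_kD_i(y_i(X_k))$. By (3) and $\sum_k(X_k-z)=0$,
$$\sum_i\max_\pm D_i(\pm2)\le W+\sum_k\big(V(X_k)-V(z)\big)\le2d+\Lambda H\le P^2 .$$

(c) Let $\varsigma$ be the standard deviation of $\langle a_i,x\rangle$ under $\pi$. By (F2), an interval of length $\varsigma/10$ has probability at most $1/4$ under $p$. The sample range is therefore at least $\varsigma/20$, except with probability $4^{1-\Lambda}$. In that case $\sigma_i=\varsigma/s_i\le40\Lambda$.

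Also by (F2), except with probability $3\Lambda e^{-\Lambda}$, all the $\langle a_i,X_k\rangle$ lie within $(\Lambda+1)\varsigma$ of the mean, and hence so does $t_i$. A union bound over $i$ finishes the proof. ∎

By (c) and (F2), a good chart satisfies
$$\pi\big(|y_i|>2(\Lambda+1)\sigma_i\big)\le e^{-\Lambda},\qquad 2(\Lambda+1)\sigma_i\le\Lambda^3 .\tag{10}$$

### B.4 Proof of Lemma 4

*Total variation.* Let $\hat V$ be (3) with $E_i$ in place of $D_i$, so that $\hat V\le V$ and $\hat V\le U$. Put
$$\delta=P^{-8},\qquad K_\delta=z+\frac{K-z}{1-\delta},\qquad\hat K=\{\hat V\le\min V+H-1\}.$$
Take $x\in K_\delta\cap\hat K$. Then $|\langle g,x-z\rangle|\le2P^5$. Hence $\sum_iE_i(y_i)\le3P^5$ and $\hat V(x)-V(z)\ge-2P^5$. The minimizer $y_i'$ defining $E_i(y_i)$ satisfies $|y_i-y_i'|\le(6P^5/L)^{1/2}\le2\delta$.

Write $(1-\delta)y_i=(1-\delta)y_i'+\delta\cdot\frac{(1-\delta)(y_i-y_i')}\delta$. By convexity,
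$$D_i((1-\delta)y_i)\le(1-\delta)E_i(y_i)+\delta\max_\pm D_i(\pm2).$$
Summing and using Lemma 3(b), we obtain
$$V\big(z+(1-\delta)(x-z)\big)\le V(z)+(1-\delta)\big(\hat V(x)-V(z)\big)+\delta P^2\le\hat V(x)+3P^{-3}.\tag{11}$$

On the boundary of $K_\delta$, the left side of (11) equals $\min V+H$. So $\hat K$ does not meet that boundary. Since $\hat K$ is convex and contains $z$, we conclude that $\hat K\subseteq K_\delta$.

By (F1) and $\min\hat V\le\min V$, the set $\hat K$ carries a fraction at least $1-e^{-\Lambda}$ of $\int e^{-\hat V}$. Integrating (11) over $\hat K$ therefore gives
$$\int e^{-U}\le\int e^{-\hat V}\le\frac{e^{3P^{-3}}(1-\delta)^{-d}}{1-e^{-\Lambda}}\int e^{-V}\le(1+5P^{-3})\int e^{-V}.$$
Where all $|y_i|\le\Lambda^3$, we have $U=\hat V\le V$, and so $\tilde\pi\ge\pi/(1+5P^{-3})$. By (10), $\mathrm{TV}(\pi,\tilde\pi)\le5P^{-3}+Ne^{-\Lambda}\le P^{-2}$.

*Hessian bound.* We have $0\le u_i''\le L+m_i\le(LS+1)m_i$. Hence $\tau I\preceq\nabla^2U\preceq(LS+1)M_0\preceq4LS\,M$.

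*Poincaré inequality.* By (9), Lemma 2(a) and $r_i(t_i)\le4s_i$, we have $D_i''(y)\ge\beta_i/(4+|y|)^2$. Moreover $E_i''(y)=LD_i''(y')/(L+D_i''(y'))$, where the minimizer $y'$ lies between $0$ and $y$. Thus $E_i''\ge\beta_i/(18\Lambda^6)$ on $[-2\Lambda^3,2\Lambda^3]$.

The function $\bar\chi(y)=y^2/2-\chi(y)$ takes values in $[0,2]$, and
$$u_i(y)+\omega_i\bar\chi(y/\Lambda^3)=E_i(y)+\beta_i\chi(y/\Lambda^3)+\frac{\omega_iy^2}{2\Lambda^6}$$
has second derivative at least $m_i/(18\Lambda^6)$ everywhere. So $U$ differs, by a function with values in $[0,4]$, from a potential with Hessian at least $M/(36\Lambda^6)$. Apply (F3). ∎

### B.5 Proof of Lemma 5

All expectations are under $\tilde\pi$. By convexity, $e_i\le\max_\pm E_i(\pm2)$, so $\sum_ie_i\le P^2$. Also $|u_i'(y)|\le e_i+yu_i'(y)$ for every $y$.

Integration by parts gives $\mathbb E\langle\nabla U,x-z\rangle=d$, and hence
$$\mathbb E\sum_iy_iu_i'(y_i)\le d+\mathbb E|\langle g,x-z\rangle| .$$
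The functional $\langle g,x-z\rangle$ lies in $[-P^5,P^5]$ with probability at least $\tilde\pi(K)\ge3/4$. By (F2), its standard deviation and its mean are $O(P^5)$. This proves the first bound.

Let $w=\sum_iu_i'(y_i)b_i$, so that $\mathbb E\|w\|_*\le P^7$. Since $\mathbb E\nabla U=0$, we have $\nabla U=w-\mathbb Ew+\tau(x-\mathbb Ex)$. Strong convexity and $M\succeq\tau I/2$ give $\mathbb E\|\tau(x-\mathbb Ex)\|_*^2\le2d$. Hence $\mathbb E\|\nabla U\|_*\le3P^7$.

By Lemma 4, $\|\nabla U\|_*^2\le8LS(U-\min U)$. By (F1), the region $\{U>\min U+H\}$ contributes at most $1$ to $\mathbb E\|\nabla U\|_*^2$. Therefore
$$\mathbb E\|\nabla U\|_*^2\le\sqrt{8LSH}\cdot3P^7+1\le P^{19}\sqrt S.\qquad∎$$

### B.6 Proof of Lemma 6

*A density bound.* Under $\tilde\pi$, the density of $y_i$ is at most $120\Lambda$ on $\{|y|\ge1/2\}$. We check two cases.

- If $\sigma_i\ge1/(10\Lambda)$, every interval of length $1/(40\Lambda)$ has mass at most $1/4$ under $\pi$, and at most $1/2$ under $\tilde\pi$. The standard deviation under $\tilde\pi$ is then at least $1/(120\Lambda)$, and (F2) applies.
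- Otherwise (10) gives $\tilde\pi(|y_i|\le1/4)\ge3/4$, so the density is at least $3/2$ somewhere in $[-1/4,1/4]$. If it exceeded $1$ at a point with $|y|\ge1/2$, unimodality would put mass greater than $1/4$ outside that interval, which is impossible.

*Correctness.* Put $\lambda_i=\Lambda h_i\eta$. Let $\mathcal E$ be the event that every $y_i$ changes by at most $\lambda_i$ in every step. An increment equals $\int\langle b_i,v_t\rangle\,dt$ over an interval of length $\eta$. At each time, the integrand is a centered Gaussian with variance at most $h_i^2$. By Jensen's inequality, the increment is sub-Gaussian with parameter $h_i\eta$. Hence
$$\Pr(\mathcal E^c)\le2N(T/\eta)e^{-\Lambda^2/2}\le e^{-\Lambda}.$$
On $\mathcal E$, at every step strictly between two readings, $y_i$ has moved by less than $\Delta$. So $q_i(y_i)$ has not changed.

*Number of readings.* Let $\Delta_k$ be the distance from $y_i$ to the nearest jump at step $k$. A reading at step $k$ is followed by a gap of $j$ steps, where $(j-1)\lambda_i\le\Delta_k\le(j+1)\lambda_i$. On $\mathcal E$ we have $\Delta_{k'}\le2\Delta_k$ for $k\le k'<k+j$, and so
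$$\sum_{k'=k}^{k+j-1}\frac{\lambda_i}{\lambda_i+\Delta_{k'}}\ge\frac j{2j+3}\ge\frac15 .$$
It follows that $R_i\le1+5\sum_k\lambda_i/(\lambda_i+\Delta_k)$ on $\mathcal E$.

For a jump at $c$, where $|c|\ge1$, split according to whether $|y_i-c|>1/2$. The density bound gives
$$\mathbb E\frac{\lambda_i}{\lambda_i+|y_i-c|}\le2\lambda_i+240\Lambda\lambda_i\log\Big(1+\frac1{2\lambda_i}\Big)=O\big(\Lambda^2(\lambda_i+e^{-\Lambda})\big).$$
Summing over at most $2\Lambda$ jumps and $T/\eta$ steps gives $O(1+\Lambda^{12}h_i)$. ∎

### B.7 Proof of Proposition 2

(a) In the coordinates $M^{1/2}x$, the diffusion (4) has unit mass and unit friction, and the Poincaré constant is $O(\Lambda^6)$ by Lemma 4. Apply (F4) and duality to the density of $m$ relative to $\tilde\pi$. The error at time $T=\Lambda^8$ is $O(e^{-\Omega(\Lambda^2)})\le e^{-\Lambda}$.

(b) We have $p(F)\le2\tilde\pi(F)+3P^{-2}$ for every event $F$. Discarding an event of probability $3P^{-2}$, we may assume that the starting law is at most $3\tilde\pi$. Expectations of nonnegative functionals of the diffusion are then at most three times their stationary values.

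First consider the chain that uses the exact probabilities $q_i(y_i)$. Generate its batches from independent uniform variables, and attach the same kind of variables to the diffusion. We bound two errors under the stationary diffusion.

By (5) and Lemma 5, the sampling error satisfies
$$\mathbb E\|\hat g-\nabla U\|_*^2\le\mathbb E\sum_{i:\,q_i<1}\frac{u_i'(y_i)^2h_i^2}{q_i}\le P^{-12}\,\mathbb E\sum_ih_i|u_i'(y_i)|\le P^{-5}.$$
The same two results show that the expected batch size is $P^{O(1)}$.

For the discretization error, let $\mathsf H=M^{-1/2}\nabla^2U\,M^{-1/2}$. Integration by parts gives $\mathbb E\,\mathrm{tr}\,\mathsf H=\mathbb E\|\nabla U\|_*^2$. Since $\frac d{dt}\nabla U(x_t)=\nabla^2U(x_t)v_t$, and $v_t$ is independent of $x_t$, for $0\le t-k\eta\le\eta$ we get
$$\mathbb E\|\nabla U(x_t)-\nabla U(x_{k\eta})\|_*^2\le\eta^2\,\mathbb E\|\mathsf H\|_F^2\le\eta^2\cdot4LS\cdot P^{19}\sqrt S\le4P^{-5}.$$

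The diffusion and the chain have the same noise and differ only in the drift of the velocity. Both drifts have linear growth. By Girsanov's theorem, the relative entropy of the diffusion with respect to the chain, jointly with the uniform variables, is at most
$$\frac14\int_0^T\mathbb E\|\nabla U(x_t)-\hat g_{\lfloor t/\eta\rfloor}\|_*^2\,dt\le\frac T4\cdot3\cdot10P^{-5}\le P^{-4}.$$
Here the expectation is under the diffusion. By Pinsker's inequality, the two can be coupled to agree except with probability $P^{-2}$.

When they agree and $\mathcal E$ holds, the stored probabilities are exact, so the implemented chain agrees with them as well. On this event, Lemmas 6 and 1 bound the expected cost of the scheduled readings by
$$\tilde O\Big(\sum_in_i(1+h_i)\Big)=\tilde O\big(S\sqrt{d/\bar W}\big),$$
where we used $\bar W\le2d$. The batches and the linear algebra cost $(T/\eta)P^{O(1)}=S^{3/4}P^{O(1)}$ in expectation. The claim about the output follows from (a) and Lemma 4. ∎

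### B.8 Proofs of Theorem 1 and Corollary 1

Call the update of one group a *move*. Suppose that, before a move in phase $j$, all $2\Lambda$ points are independent, and those in each group have common law $\pi_{j-1}$ or $\pi_j$. By Proposition 1 and Lemmas 3 and 1, the chart is good with probability at least $1-2/P$. Building it costs $\tilde O(S)+P^{O(1)}$.

Conditionally on the fixed group and a good chart, the moving points evolve independently. By Proposition 2, their joint output law is within $O(\Lambda P^{-2})$ of $\pi_j^{\otimes\Lambda}$. So, except with probability $O(1/P)$, we can replace the output by an exact sample from $\pi_j^{\otimes\Lambda}$ that is independent of the fixed group. This restores the hypothesis for the next move.

By induction over the $2J$ moves, there is an event $\mathcal G$, of probability $1-O(J/P)\ge1-\varepsilon/4$, on which the uncapped algorithm returns a point equal to an exact sample from $\pi_J$. Summing Proposition 2 with Proposition 1 gives $\mathbb E[\text{work}\cdot\mathbf 1_{\mathcal G}]\le\mathcal B$ for an explicit number
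$$\mathcal B=\tilde O(S\sqrt d)+S^{3/4}P^{O(1)}\le\tilde O(S\sqrt d)+P^{O(1)} .$$

Set the cap to $4\mathcal B/\varepsilon$. By Markov's inequality, the probability that $\mathcal G$ holds and the cap is reached is at most $\varepsilon/4$. The total variation error is therefore at most $\varepsilon/2+O(e^{-\Lambda/4})\le\varepsilon$. The expected work is at most $\mathcal B+(\varepsilon/4)(4\mathcal B/\varepsilon)=2\mathcal B$. This proves Theorem 1.

For Corollary 1, let $c=(2d+6)/\delta$. After rescaling $x$, the function $cf$ has the form (1) with Lipschitz constant $\sqrt c\,G$. Sample from $e^{-cf}$ with $\varepsilon=1/10$. By (F1), the failure probability is at most $e^{-3}+1/10<1/4$. ∎

## Appendix C: Polytopes and normalizing constants

### C.1 Proof of Theorem 2

Run the algorithm with $\varepsilon/d$ in place of $\varepsilon$, and without its cap. Add $n=\lceil CJ/\varepsilon^2\rceil$ extra chains started independently from $\pi_0$, where $C$ is a large constant. In each phase they use the first chart of that phase, and they are never used to build charts. Let $Y_j^k$ be the state of chain $k$ after phase $j$.

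Let $V_j$ be the potential of $\pi_j$, with $V_{J+1}=f$, and let $Z_j=\int e^{-V_j}$. The Gaussian integral $Z_0$ is known. Output
$$\hat Z=Z_0\prod_{j=0}^J\frac1n\sum_{k=1}^ne^{(V_j-V_{j+1})(Y_j^k)}=Z_{J+1}\prod_{j=0}^J\frac1n\sum_{k=1}^n\frac{\pi_{j+1}}{\pi_j}(Y_j^k).$$

With probability $0.99$ all charts are good. Condition on such charts, so that the extra chains are independent. Let $\tilde Y$ be a chain that uses the exact kernels $\mathsf K$. By Proposition 2 and induction, the law of $\tilde Y_j$ is within $\delta=O(JP^{-2})$ of $\pi_j$. Each extra chain can then be coupled with its own copy of $\tilde Y$, with failure probability $O(J\delta)$.

Since $P\ge d^2\Lambda^{10}/\varepsilon$, the quantity $nJ\delta$ is smaller than any fixed constant. With probability $0.99$, therefore, all these couplings succeed and, by Proposition 1, all the sampled ratios $\pi_{j+1}/\pi_j$ are at most $2$.

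Define
$$\xi_j=\min\Big\{2,\frac{\pi_{j+1}}{\pi_j}(\tilde Y_j)\Big\}-1\in[-1,1].$$
If $\tilde Y_j$ had law exactly $\pi_j$, the mean of $\xi_j$ would lie in $[-e^{-\Lambda},0]$. This is the case for $j=0$.

For $j\ge1$, let $F\in[0,1]$ be a function of $\tilde Y_0,\dots,\tilde Y_{j-1}$. The measure $\mathbb E[F\,\mathbf 1\{\tilde Y_{j-1}\in\cdot\}]$ is within $O(\delta)$ of a measure bounded by $2\tilde\pi$, where $\tilde\pi$ is the surrogate law of phase $j$. Proposition 2(a) and Lemma 4 give $|\mathbb E[F\xi_j]|=O(\delta)$. By linearity, $|\mathbb E\xi_j|=O(\delta)$ and $|\mathbb E\xi_i\xi_j|=O(\delta)$ for $i\ne j$.

Let $\bar\xi_j$ be the average of $\xi_j$ over the $n$ independent copies. Then
$$\mathbb E\Big(\sum_j\bar\xi_j\Big)^2+\mathbb E\sum_j\bar\xi_j^2=O\Big(\frac{J+J^2\delta}n+J^2\delta^2\Big)\le\frac{\varepsilon^2}{160}$$
for large $C$. With probability $0.9$ we therefore have $|\sum_j\bar\xi_j|\le\varepsilon/4$ and $\sum_j\bar\xi_j^2\le\varepsilon^2/16$. On the intersection of these events,
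$$|\log(\hat Z/Z_{J+1})|=\Big|\sum_j\log(1+\bar\xi_j)\Big|\le\varepsilon/2 .$$

On the coupling events, the expected work is $O(n\mathcal B)=\tilde O(dS/\varepsilon^2+(d/\varepsilon)^{O(1)})$. Stopping at a large constant multiple of this bound loses probability at most $0.01$. The success probability exceeds $3/4$. ∎

### C.2 Proof of Corollary 2

Normalize the rows to unit length, let $\gamma=d(1+1/\varepsilon)/r$, and define
$$f(x)=\frac{\varepsilon\|x\|^2}{2R^2}+\gamma\sum_i(\langle a_i,x\rangle-c_i)_+ .$$
On $\mathcal P$ we have $0\le f\le\varepsilon/2$. Let $x_0$ be the center of a ball of radius $r$ contained in $\mathcal P$. A point on the boundary of $x_0+(1+s)(\mathcal P-x_0)$ violates some constraint by at least $sr$. Hence
$$\int_{\mathcal P^c}e^{-f}\le\mathrm{vol}(\mathcal P)\int_0^\infty d\,(1+s)^{d-1}e^{-\gamma rs}\,ds\le\frac{d\,\mathrm{vol}(\mathcal P)}{\gamma r-d}=\varepsilon\,\mathrm{vol}(\mathcal P).$$
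So $\int e^{-f}=(1\pm\varepsilon)\mathrm{vol}(\mathcal P)$, and the law proportional to $e^{-f}$ is within $2\varepsilon$ of uniform on $\mathcal P$.

After rescaling $x$, the function $f$ has the form (1) with $G=\gamma R/\sqrt\varepsilon$. The epigraph of a hinge $G(t-c)_+$ has the $2$-self-concordant barrier $-\log\zeta-\log(\zeta-G(t-c))$. Apply Theorems 1 and 2, and rescale $\varepsilon$ by a constant. ∎
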